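# A NEWTON METHOD WITH GENERIC FINITE TERMINATION FOR UNCERTAIN MULTIOBJECTIVE PROBLEMS WITH CONTINUOUS UNCERTAINTY SETS AND CONFLICTING OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth uncertain multiobjective optimization problems on a ball, with a compact uncertainty set, under the upper set order of the nonnegative orthant. We assume that two objectives are in first-order conflict at the worst-case scenarios, and that the starting point is better in the worst case than the boundary of the ball. We give a Newton method that uses finitely many scenarios and has a checkable stopping test. When the test is met, the iterate and all points of a ball around it are *exact* local robust efficient solutions of the continuous problem, and the iterate dominates the starting point up to a prescribed tolerance. For convex–concave objectives these solutions are global. The method terminates on an open dense set of the problems considered. After an arbitrarily small random perturbation of a specified form, its expected number of evaluations is polynomial, for a fixed number of objectives and a fixed uncertainty set. Almost surely, every robust efficient solution of the perturbed problem that is better in the worst case than the boundary is a limit of interior points of the robust efficient set. No convexity is needed for these termination and structure results.

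**Keywords.** Continuous uncertainty; Finite termination; Newton's method; Robust efficiency; Smoothed analysis; Upper set order relation.

## 1. INTRODUCTION

In an uncertain multiobjective optimization problem (UMOP), a decision $x$ is fixed before the scenario $\zeta\in\Omega$ is known, and it is judged by a vector $F(x,\zeta)$ of $m$ costs. For $m=1$, robust optimization minimizes the worst cost [1]. For $m\ge2$, one may take the worst case of each objective separately [2]. Alternatively, following Ehrgott, Ide, and Schöbel [3], one may compare the outcome sets $F(x,\Omega)$ themselves. This keeps the dependence between the objectives, and it is the approach taken here.

Bokrantz and Fredriksson [4] characterized robust efficiency by monotone scalarizations. Eichfelder and Quintana [5] approximated the problem by semi-infinite multiobjective programs. Derivative-based methods have mostly been developed for finite $\Omega$. Kumar et al. [6] gave a Newton method for the objective-wise counterpart. Using the partition sets of Bouza, Quintana, and Tammer [7], Ghosh, Kishor, and Zhao [8] proposed a Newton method for the set-based problem and studied it under strong convexity and regularity of the limit. A quasi-Newton version is given in [9]. The authors of [8] ask for methods for continuous uncertainty sets and for an examination of the complete solution set.

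One would expect continuous uncertainty to make the problem harder. For scalar semi-infinite minimax problems, the classical guarantee for Newton's method is convergence of order $3/2$, with ever finer discretizations [10]. For $m\geq2$, refining the grid is not even consistent: the method of [8] can stop at the same non-solutions on every fine grid (Example 5.2).

We show that, for $m\ge2$, continuous uncertainty typically allows more than any convergence rate, namely an exact solution after finitely many evaluations. Our results are as follows. They concern $C^2$ objectives, the componentwise order, and starting points that are better in the worst case than the boundary of the feasible ball.

(i) *A finite certificate.* A test on finitely many scenarios proves that a whole ball consists of local robust efficient solutions of the continuous problem (Theorem 3.1). They are global solutions in the convex–concave case.

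(ii) *Finite termination.* Among the problems satisfying a conflict condition (Definition 2.3), a Newton method passes this test for an open dense set. After a random perturbation of $C^2$-size $\sigma$, it does so in an expected number of evaluations that is polynomial in the number of variables, the size of the data, $1/\sigma$, and $1/\varepsilon$. Here $m$ and $\Omega$ are fixed, and $\varepsilon$ is the tolerance in dominating the starting point (Theorem 4.3).

(iii) *The complete solution set.* For almost every such perturbation, the robust efficient set is full-dimensional near each of its points that is better in the worst case than the boundary (Theorem 4.4).

By contrast, a smooth deterministic problem typically has a Pareto set of dimension at most $m-1$ [11]. The difference arises because a curved worst-case front acts as infinitely many objectives, whose gradients can surround the origin in every dimension.

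In the random model, it is the perturbed problem that is solved exactly, as usual in smoothed analysis [12]. Theorem 4.2 gives a termination criterion for an individual unperturbed problem. Our exponents are large, and we claim no practical efficiency for them.

Several tools are borrowed. The scalarizations follow [4, 13], and first-order sufficient conditions for strict efficiency are classical for vector problems; see [14]. Lemma 4.4(i) adapts the isolation lemma [15, 16]. The idea that sufficiently many generic observables detect every direction is familiar from embedding theory [17]. The main new step is to show that conflict between the objectives makes many worst cases stochastically independent. This gives estimates that hold at all decisions simultaneously.

Section 2 fixes the setting. Section 3 proves the certificate. Section 4 presents the method and the main theorems. Section 5 gives two examples, and Section 6 concludes.

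## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[N]=\{1,\dots,N\}$, $e=(1,\dots,1)^\top\in\mathbb R^m$, and $\Delta$ for the unit simplex of $\mathbb R^m$. We consider the UMOP
$$\min_{x\in X}\ F(x,\zeta)=(f_1(x,\zeta),\dots,f_m(x,\zeta))^\top,\qquad \zeta\in\Omega,$$
and put $F_\Omega(x)=\{F(x,\zeta):\zeta\in\Omega\}$. The following assumptions hold throughout.

(A1) $m\ge2$, the ordering cone is $C=\mathbb R^m_+$, and $X$ is the closed unit ball of $\mathbb R^n$.

(A2) $\Omega$ is a nonempty compact subset of $Q=[-1,1]^q$. For each $h\in(0,1]$, an $h$-net $\Omega_h\subseteq\Omega$ with $|\Omega_h|\le(3\sqrt q/h)^q$ is available. Such nets always exist.

(A3) Each $f_l$ is $C^2$. Its value, gradient, and Hessian with respect to $(x,\zeta)$ are bounded in norm on $X\times Q$ by a known constant $L\ge1$.

An *evaluation* computes $F$ and its first two derivatives in $x$ at one pair $(x,\zeta)$.

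**Definition 2.1.** [3, 8] A point $\bar x\in X$ is

(i) *robust efficient* if no $x\in X\setminus\{\bar x\}$ satisfies $F_\Omega(x)\subseteq F_\Omega(\bar x)-C$;

(ii) *locally robust efficient* if this holds for all $x$ near $\bar x$;

(iii) *weakly robust efficient* if no $x\in X$ satisfies $F_\Omega(x)\subseteq F_\Omega(\bar x)-\operatorname{int}C$.

Notion (i) is called strict robust efficiency in [3]. We denote the set of robust efficient points by $E$.

Define
$$D(x,y)=\max_{\zeta\in\Omega}\min_{\xi\in\Omega}\max_{l\in[m]}\big(f_l(x,\zeta)-f_l(y,\xi)\big),\qquad v(x)=\max_{\zeta\in\Omega,\ l\in[m]}f_l(x,\zeta).$$
Then $D(x,y)\le s$ if and only if $F_\Omega(x)\subseteq F_\Omega(y)+se-C$. The inclusion in (iii) means $D(x,\bar x)<0$. The function $D$ is continuous, and
$$D(x,x)=0,\qquad D(x,z)\le D(x,y)+D(y,z),\qquad v(x)-v(y)\le D(x,y).\tag{2.1}$$

**Definition 2.2.** A point $x_0\in X$ is *$\varepsilon$-admissible* if $v(x)\ge v(x_0)+2\varepsilon$ whenever $\|x\|=1$.

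This condition keeps the constraint inactive. For an unconstrained problem with coercive $v$, it is obtained by rescaling a large ball.

### 2.1. Conflicting objectives

Fix a $C^1$ matrix field $P:\mathbb R^q\to\mathbb R^{q\times q}$ that is *tangent* to $\Omega$. This means that, for each $z\in\mathbb R^q$, solutions of $\dot\zeta=P(\zeta)z$ starting in $\Omega$ remain in $\Omega$ in both time directions. Examples are:

- a smooth extension of the tangent projector of a closed smooth submanifold;
- $P=I-\zeta\zeta^\top$ for the unit ball;
- $P=\operatorname{diag}(1-\zeta_i^2)$ for the cube.

Let $K\ge1$ bound the norm and the Lipschitz constant of $P$ on $Q$. Write $\nabla_\Omega u=P^\top\nabla_\zeta u$ and
$$\operatorname{dep}(x,\zeta)=\max_{\xi\in\Omega}\min_{l\in[m]}\big(f_l(x,\xi)-f_l(x,\zeta)\big)\ge0.$$
This depth vanishes exactly when $F(x,\zeta)$ is weakly maximal in $F_\Omega(x)$.

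**Definition 2.3.** $F$ satisfies the *conflict condition* with constant $\kappa>0$ if, for all $x\in X$, $\zeta\in\Omega$, and $w\in\Delta$,
$$\operatorname{dep}(x,\zeta)+\|\nabla_\Omega(w^\top F)(x,\zeta)\|+\|\nabla_\Omega(f_1-f_2)(x,\zeta)\|\ge\kappa.\tag{2.2}$$

By compactness, such a $\kappa$ exists as soon as the left side never vanishes. For $m=2$, this says that no weakly maximal scenario satisfies $\nabla_\Omega f_1=\nabla_\Omega f_2=0$.

The condition holds for every $m$ if $\Omega$ is the unit ball and $\nabla_\zeta F$ has rank $m$ everywhere. Indeed, the space $\{y:\nabla_\Omega(y^\top F)=0\}$ then has dimension at most one, so it cannot contain both $w$ and $(1,-1,0,\dots,0)^\top$. This covers nondegenerate ellipsoidal uncertainty. The condition fails for finite $\Omega$, and for a cube that has a weakly maximal vertex.

## 3. OPTIMALITY CONDITIONS FROM FINITELY MANY SCENARIOS

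This section does not use the conflict condition. Fix $\varepsilon\in(0,1]$, and set
$$\beta=\frac\varepsilon8,\quad \alpha=\frac{\beta}{5L},\quad \Lambda=\beta\mathbb Z^m\cap[-2L,2L]^m,\quad \mu=\frac{\beta}{\log(m|\Lambda|)},\quad M=L+\frac{2mL^2}{\mu}.$$
For a nonempty *reference set* $Y\subseteq\Lambda$ and $t\in[0,1]$, define
$$\psi(y)=-\mu\log\sum_{a\in Y}\Big(\sum_{l=1}^m\exp\frac{y_l-a_l}{\mu}\Big)^{-1},\qquad \phi_t(y)=(1-\alpha)\psi(y)+\alpha\big(ty_1+(1-t)y_2\big),$$
$$u_t(x,\zeta)=\phi_t(F(x,\zeta)),\qquad g_t(x)=\max_{\zeta\in\Omega}u_t(x,\zeta).$$
We call $\zeta\in\Omega$ a *$\delta$-maximizer* of $u_t(x,\cdot)$ if $u_t(x,\zeta)\ge g_t(x)-\delta$.

For $x_0\in X$, let $Y(x_0)$ consist of the points $F(x_0,\zeta)$, $\zeta\in\Omega_{\beta/(2L)}$, each rounded to a nearest point of $\Lambda$. Its Hausdorff distance from $F_\Omega(x_0)$ in the maximum norm is at most $\beta$.

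**Lemma 3.1.** *For every $Y$ and $t$, the following hold.*

(i) *$\nabla\phi_t\in\Delta$ and $\phi_t(y+se)=\phi_t(y)+s$. On $X\times Q$, $\|\nabla u_t\|\le L$ and $\|\nabla^2u_t\|\le M$.*

(ii) *$g_t(y)-g_t(x)\le D(y,x)$ for all $x,y\in X$.*

(iii) *If $Y=Y(x_0)$, then $|g_t(x)-D(x,x_0)|\le3\beta$ on $X$.*

*Proof.* The function $\psi$ is a soft minimum of soft maxima. Each operation averages gradients and contributes to the Hessian $\pm1/\mu$ times a covariance matrix of vectors in $\Delta$. Thus $\nabla\psi\in\Delta$ and $\|\nabla^2\psi\|\le2/\mu$. The chain rule gives (i).

By (i), $\phi_t$ is monotone and commutes with translation along $e$. This gives (ii).

For (iii), $\psi$ differs from $\psi_Y(y)=\min_{a\in Y}\max_l(y_l-a_l)$ by at most $\mu\log(m|Y|)\le\beta$. On $[-L,L]^m$ we have $|\psi|\le4L$, so $|\phi_t-\psi|\le5L\alpha=\beta$. Finally, $\max_\zeta\psi_Y(F(x,\zeta))$ differs from $D(x,x_0)$ by at most $\beta$. ∎

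All discretization parameters depend on one number $\theta\le\alpha$, a power of $1/2$:
$$N=\theta^{-4},\qquad \eta=\theta^{5q+20},\qquad h=\theta\eta,\qquad t_j=j/N\quad(j\in[N]).\tag{3.1}$$
Note that $40L\theta\le1$, and hence $40Lh\le\eta$.

For $x\in X$, let $\zeta_j$ maximize $u_{t_j}(x,\cdot)$ over the finite set $\Omega_h$. Define
$$\mathscr A_j=\{\zeta\in\Omega_h:\ u_{t_j}(x,\zeta)\ge u_{t_j}(x,\zeta_j)-\eta\},$$
$$p_j=\nabla_xu_{t_j}(x,\zeta_j),\qquad r_j=\max_{\zeta\in\mathscr A_j}\|\nabla_xu_{t_j}(x,\zeta)-p_j\|.$$
Every element of $\mathscr A_j$ is a $2\eta$-maximizer. Let $\bar p$ and $\bar r$ be the averages of the $p_j$ and the $r_j$, and let $\lambda$ be the smallest eigenvalue of $\frac1N\sum_jp_jp_j^\top$. Put
$$\Gamma(x)=\frac{\lambda}{2L}-\frac{\|\bar p\|}{2}-\bar r-2Mh.\tag{3.2}$$
This number is computed from $|\Omega_h|$ evaluations.

**Theorem 3.1.** *Suppose that $\Gamma=\Gamma(x)>0$. Then every $x'\in X$ with $\|x'-x\|\le h$ is locally robust efficient for the full uncertainty set $\Omega$. More precisely,*
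$$D(y,x')\ge\tfrac12\Gamma\|y-x'\|\qquad\text{for all }y\in X\text{ with }\|y-x'\|\le\Gamma/M.\tag{3.3}$$
*If, in addition, all $f_l(\cdot,\zeta)$ are convex and $F_\Omega(x')-C$ is convex, then $x'\in E$.*

*Proof.* Let $\zeta_j'$ maximize $u_{t_j}(x',\cdot)$ over $\Omega$, and put $p_j'=\nabla_xu_{t_j}(x',\zeta_j')$. Choose $\xi_j\in\Omega_h$ within distance $h$ of $\zeta_j'$. Then
$$u_{t_j}(x,\xi_j)\ge u_{t_j}(x',\zeta_j')-2Lh\ge u_{t_j}(x,\zeta_j)-3Lh.$$
So $\xi_j\in\mathscr A_j$, and $\|p_j'-p_j\|\le r_j+2Mh$.

For $|s|\le L$ we have $\max\{s,0\}\ge s^2/(2L)+s/2$. Therefore every unit vector $d$ satisfies
$$\frac1N\sum_j\max\{d^\top p_j',0\}\ \ge\ \frac1N\sum_j\Big(\frac{(d^\top p_j)^2}{2L}+\frac{d^\top p_j}{2}\Big)-\bar r-2Mh\ \ge\ \Gamma.$$
Hence $d^\top p_j'\ge\Gamma$ for some $j$. For $y=x'+sd\in X$ with $s\geq 0$, Lemma 3.1 gives
$$D(y,x')\ge g_{t_j}(y)-g_{t_j}(x')\ge u_{t_j}(y,\zeta_j')-u_{t_j}(x',\zeta_j')\ge\Gamma s-\tfrac12Ms^2.$$
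This proves (3.3).

Under the additional assumptions, the set $\{y\in X:F_\Omega(y)\subseteq F_\Omega(x')-C\}$ is convex. Since $x'$ is an isolated point of it, it equals $\{x'\}$. ∎

The set $F_\Omega(x')-C$ is convex when $\Omega$ is convex and all $f_l(x',\cdot)$ are concave.

## 4. NEWTON METHOD AND ITS CONVERGENCE ANALYSIS

The method makes $\bar p$ small by applying Newton steps to the smooth finite-scenario function
$$\Psi_\theta(x)=\frac hN\sum_{j=1}^N\log\sum_{\zeta\in\Omega_h}\exp\frac{u_{t_j}(x,\zeta)}{h}.$$

---

**Algorithm 1** Newton Method for a Continuous Uncertainty Set

**Step 0:** Choose $\varepsilon\in(0,1]$ and an $\varepsilon$-admissible $x_0$. Put $Y=Y(x_0)$. Let $\theta$ be the largest power of $1/2$ not exceeding $\alpha$.

**Step 1:** Define the parameters (3.1), and set $x=x_0$.

**Step 2:** If $\|\nabla\Psi_\theta(x)\|\le\theta^3$, go to Step 4. Otherwise obtain $H$ from $\nabla^2\Psi_\theta(x)$ by raising all eigenvalues below $\theta$ to $\theta$, and put $d=-H^{-1}\nabla\Psi_\theta(x)$.

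**Step 3:** Take the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that $x+sd\in X$ and
$$\Psi_\theta(x+sd)\le\Psi_\theta(x)+\tfrac14s\nabla\Psi_\theta(x)^\top d.$$
Replace $x$ by $x+sd$, and go to Step 2.

**Step 4:** If $\Gamma(x)\ge\theta^3$, return $x$. Otherwise halve $\theta$ and go to Step 1.

---

We call the work done for one value of $\theta$ a *round*.

**Theorem 4.1.** *For fixed $q$, each round uses a number of evaluations bounded by a polynomial in $M$ and $1/\theta$. If Algorithm 1 returns $x$, then*
$$F_\Omega(x)\subseteq F_\Omega(x_0)+\varepsilon e-C,$$
*the ball of radius $h$ about $x$ lies in $X$, and Theorem 3.1 applies to all its points.*

*Proof.* Put $\bar g=\frac1N\sum_jg_{t_j}$. By (A2) and $\theta\le1/40$, we have $h\log|\Omega_h|\le4q^2\sqrt h\le\theta$. Hence
$$|\Psi_\theta-\bar g|\le Lh+h\log|\Omega_h|\le\beta,$$
and Lemma 3.1(iii) gives $|\Psi_\theta-D(\cdot,x_0)|\le4\beta$.

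Each iterate satisfies $\Psi_\theta(x)\le\Psi_\theta(x_0)$, so $D(x,x_0)\le8\beta=\varepsilon$. By (2.1), admissibility, and the Lipschitz continuity of $v$, its distance from the boundary of $X$ is at least $\varepsilon/L\ge h$. This proves the assertions about the output.

Next, $\|\nabla\Psi_\theta\|\le L$ and $\|\nabla^2\Psi_\theta\|\le M_\theta:=M+L^2/h$. The eigenvalues of $H$ therefore lie in $[\theta,M_\theta]$, and
$$\|d\|\le L/\theta,\qquad -\nabla\Psi_\theta(x)^\top d\ge\max\{\theta\|d\|^2,\ \theta^6/M_\theta\}.$$
If $s\le\theta/M_\theta$, then $s\|d\|\le\varepsilon/L$, so $x+sd\in X$. Taylor's formula shows that such an $s$ also satisfies the inequality in Step 3. Each step thus lowers $\Psi_\theta$ by at least $\theta^7/(8M_\theta^2)$.

The total decrease is at most $2L+8\beta\le3L$. Each step has $O(\log(M_\theta/\theta))$ trial points, and each trial point costs at most $|\Omega_h|$ evaluations. ∎

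In $\nabla\Psi_\theta$, a scenario outside $\mathscr A_j$ has weight at most $\exp(-\eta/h)$ in the $j$th term. Consequently,
$$\|\nabla\Psi_\theta(x)-\bar p\|\le\bar r+2L|\Omega_h|\exp(-1/\theta).\tag{4.1}$$

We first give a termination criterion for an individual problem.

**Theorem 4.2.** *Let $Y=Y(x_0)$. Suppose that, for every $x\in X$,*

(i) *$u_t(x,\cdot)$ has a unique maximizer $\zeta_t$ over $\Omega$ for almost every $t\in[0,1]$, and*

(ii) *no $d\ne0$ satisfies $d^\top\nabla_xu_t(x,\zeta_t)=0$ for almost every $t$.*

*Then Algorithm 1 terminates.*

*Proof.* Suppose not. Along a subsequence $\theta\to0$, the last iterates of the rounds converge to some $\bar x$. Put $p(t)=\nabla_xu_t(\bar x,\zeta_t)$.

Fix $t>0$ for which the maximizer at $\bar x$ is unique, and let $j=\lceil Nt\rceil$. By compactness, the sets $\mathscr A_j$ shrink to $\zeta_t$. Thus $p_j\to p(t)$ and $r_j\to0$. Dominated convergence gives $\bar r\to0$ and
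$$\frac1N\sum_jp_jp_j^\top\to\int_0^1p(t)p(t)^\top dt.$$
The limit is positive definite by (ii). By (4.1), $\bar p\to0$. So $\Gamma$ has a positive limit, and Step 4 eventually returns, a contradiction. ∎

### 4.1. Nondegenerate problems

**Definition 4.1.** $F$ is *$\theta$-nondegenerate* if the following holds. For every reference set $Y$, every $x\in X$, every unit vector $d$, and all choices of $2\eta$-maximizers $\xi_j,\xi_j'$ of $u_{t_j}(x,\cdot)$, $j\in[N]$,
$$\frac1N\sum_j\|\nabla_xu_{t_j}(x,\xi_j)-\nabla_xu_{t_j}(x,\xi_j')\|<\theta^3,\tag{4.2}$$
$$\frac1N\sum_j|d^\top\nabla_xu_{t_j}(x,\xi_j)|>\frac\theta2.\tag{4.3}$$

**Lemma 4.1.** *Let $F$ be $\theta$-nondegenerate, where*
$$\theta\le\alpha,\qquad 2Mh\le\theta^3,\qquad 2L|\Omega_h|\exp(-1/\theta)\le\theta^3.\tag{4.4}$$
*Then $\Gamma(x)\ge\theta^3$ wherever $\|\bar p\|\le3\theta^3$. From every $\varepsilon$-admissible starting point, Algorithm 1 terminates in round $\theta$ at the latest.*

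*Proof.* By (4.2), $\bar r\le\theta^3$. By (4.3) and the Cauchy–Schwarz inequality, $\lambda\ge\theta^2/4$. Since $40L\theta\le1$, this gives $\lambda/(2L)\ge5\theta^3$. If $\|\bar p\|\le3\theta^3$, then $\Gamma\ge(5-\frac32-1-1)\theta^3\ge\theta^3$. By (4.1), this bound on $\bar p$ holds whenever Step 4 is reached in round $\theta$. ∎

We now define the random perturbation. Fix a smooth function $\chi:\mathbb R^q\to[0,1]$ that equals $1$ on $[-1,1]^q$ and is supported in $[-2,2]^q$. Put
$$G(x,\zeta)=\frac{c_0\sigma}{n+1}\sum_{k=0}^\infty8^{-k}\sum_{a\in\mathbb Z^q}\chi(2^k\zeta-a)\Big(\omega^0_{k,a}+\sum_{i=1}^n\omega^i_{k,a}x_i\Big).\tag{4.5}$$
The coefficients $\omega^i_{k,a}$ are independent and uniform on $[-1,1]$. We call $\chi(2^k\zeta-a)$ a *bump of scale* $\rho=2^{-k}$.

At most $5^q$ bumps of one scale are nonzero at any point, so the series converges in $C^2$. Choose $c_0\in(0,5^{-q}]$, depending only on $q$ and $\chi$, so that every subsum has value, gradient, and Hessian bounded by $\sigma$ on $X\times Q$.

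The random problem is defined as follows.

(R) $F=F^0+Ge$, where $F^0$ satisfies (A3) with bound $L-\sigma$ and the conflict condition with constant $2\kappa$. Here $0<\kappa\le1$ and $0<\sigma\le\kappa/(K+2)$.

Then $F$ satisfies (A3) with bound $L$ and the conflict condition with constant $\kappa$. This remains true if any terms are deleted from (4.5). Lemma 3.1(i) gives
$$u_t=\phi_t\circ F^0+G.\tag{4.6}$$
The perturbation is affine in $x$, so it preserves convexity in $x$. If the components of $F^0$ are $\sigma$-strongly concave in $\zeta$, those of $F$ are concave.

Below, $b$ is a power of $2$ such that
$$b\ge b_1:=\max\{b_0,\ n,\ M,\ |\Lambda|,\ 1/\alpha,\ 1/\sigma\}.\tag{4.7}$$
Here $b_0$ is a sufficiently large constant depending only on $q$, $K$, and $\chi$. In particular, $L\le b$ and $\kappa\ge1/b$. We use three elementary bounds for a given scale $\rho$:

- The sum of its terms is bounded in absolute value by $\rho^3$.
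- Its amplitude $A=c_0\sigma\rho^3/(n+1)$ is at least $\rho^3/b^3$.
- At most $(7/\rho)^q\le b\rho^{-q}$ of its bumps have supports meeting $Q$.

The next lemma is the only place in the proofs of the main theorems where conflict is used.

**Lemma 4.2.** *Let a map satisfy* (A3) *and* (2.2). *Fix $Y$, $x$, and $\rho\le b^{-3}$. Let $\zeta$ and $\zeta'$ be $3\rho^2$-maximizers of $u_t(x,\cdot)$ and $u_{t'}(x,\cdot)$, respectively. If $\|\zeta-\zeta'\|_\infty\le4\rho$, then $|t-t'|<b^4\rho$.*

*Proof.* For a unit vector $z$, let $\zeta(s)$ solve $\dot\zeta=P(\zeta)z$ with $\zeta(0)=\zeta$. The function $\varphi(s)=u_t(x,\zeta(s))$ satisfies $|\varphi''|\le2K^2M$ and $\varphi(s)\le\varphi(0)+3\rho^2$ on $\mathbb R$. Hence $|\varphi'(0)|\le\sqrt{12M}\,K\rho$. It follows that
$$\|\nabla_\Omega u_t(x,\zeta)\|\le4KM\rho.$$
The same bound holds for $u_{t'}$ at $\zeta'$.

The map $\nabla_\Omega u_{t'}(x,\cdot)$ is $2KM$-Lipschitz, and $u_t-u_{t'}=\alpha(t-t')(f_1-f_2)$. Thus
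$$\alpha|t-t'|\,\|\nabla_\Omega(f_1-f_2)(x,\zeta)\|\le16\sqrt q\,KM\rho\le b^2\rho/4.\tag{4.8}$$

Lemma 3.1(i) implies $\operatorname{dep}(x,\zeta)\le3\rho^2$. Apply (2.2) with $w=\nabla\phi_t(F(x,\zeta))$. Its first two terms sum to at most
$$3\rho^2+4KM\rho\le b^2\rho/2\le\kappa/2.$$
So $\|\nabla_\Omega(f_1-f_2)(x,\zeta)\|\ge1/(2b)$. Now (4.8) and $\alpha\ge1/b$ give the claim. ∎

**Lemma 4.3.** *Assume* (R). *Fix $Y$, $x$, and a scale $\rho\le b^{-3}$, and condition on the coefficients of all other scales. For each $t$, consider the sets of $\delta$-maximizers of $u_t(x,\cdot)$, $0\le\delta\le\rho^2$, together with the values of $\nabla_xu_t$ on them. These data are mutually independent for parameters $t$ at pairwise distance at least $b^4\rho$.*

*Proof.* Let $u_t^-$ be obtained by deleting scale $\rho$ from (4.5). Let $Z_t$ be the set of $3\rho^2$-maximizers of $u_t^-(x,\cdot)$. This set is fixed by the conditioning.

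Since $|u_t-u_t^-|\le\rho^2$, every $\rho^2$-maximizer of $u_t(x,\cdot)$ lies in $Z_t$. The data for $t$ therefore depend only on the coefficients of the bumps of scale $\rho$ whose supports meet $Z_t$.

Each support has diameter at most $4\rho$ in the maximum norm. By Lemma 4.2, applied to the map with scale $\rho$ deleted, no support meets both $Z_t$ and $Z_{t'}$ when $|t-t'|\ge b^4\rho$. ∎

Let $\zeta_t(x)$ be the lexicographically smallest maximizer of $u_t(x,\cdot)$ over $\Omega$.

**Lemma 4.4.** *Assume* (R). *Fix $Y$, $x$, $t$, a unit vector $d$, and a scale $\rho$. Conditionally on all other scales, the following bounds hold.*

(i) *The probability that two $\delta$-maximizers are more than $4\rho$ apart in the maximum norm is at most $b^4\delta\rho^{-q-3}$.*

(ii) *The probability that $|d^\top\nabla_xu_t(x,\zeta_t(x))|\le\gamma$ is at most $b^5\gamma\rho^{-q-3}$.*

*Proof.* (i) In this event, some bump of scale $\rho$ equals $1$ at one $\delta$-maximizer and $0$ at another. Fix a bump, and fix all coefficients except its constant coefficient $\omega^0$.

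By (4.6), the maximum of $u_t(x,\cdot)$ over the scenarios where this bump equals $1$ is $A\omega^0$ plus a constant. The maximum over the scenarios where it vanishes is constant. The two maxima differ by at most $\delta$ with probability at most $\delta/A$. Summing over the bumps proves (i).

(ii) Some bump of scale $\rho$ equals $1$ at $\zeta_t(x)$. Fix a bump and an index $i$ with $|d_i|\ge n^{-1/2}$. Fix all coefficients except the coefficients $\omega^0$ and $\omega^i$ of this bump.

The function $u_t(x,\cdot)$, and hence $\zeta_t(x)$, depends on these two coefficients only through
$$V=\omega^0+x_i\omega^i\in[-2,2].$$
Fix a value of $V$ for which the bump equals $1$ at $\zeta_t(x)$. Then $d^\top\nabla_xu_t(x,\zeta_t(x))$ is $Ad_i\omega^i$ plus a constant. Its absolute value is at most $\gamma$ only on an interval of length at most $2\gamma\sqrt n/A$.

The pair $(V,\omega^i)$ has density at most $1/4$. So this bump contributes probability at most $2\gamma\sqrt n/A$. Summing over the bumps and using $2\sqrt n\le b$ proves (ii). ∎

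**Proposition 4.1.** *Assume* (R) *and* (4.7), *and put $\theta=b^{-(6q+26)}$. Then* (4.4) *holds, and $F$ is $\theta$-nondegenerate with probability at least $1-2^{-b}$.*

*Proof.* Conditions (4.4) follow from (3.1), (A2), and (4.7) when $b_0$ is large.

Choose $h$-nets of $X$ and of its unit sphere, each with at most $(3/h)^n$ points. Fix $Y$ and net points $\hat x$, $\hat d$. Put $\hat p_j=\nabla_xu_{t_j}(\hat x,\zeta_{t_j}(\hat x))$.

*Few worst cases are ambiguous.* Use the scale $\rho=\theta^5$. Call $j$ *split* if two $3\eta$-maximizers of $u_{t_j}(\hat x,\cdot)$ are more than $4\rho$ apart in the maximum norm.

We have $3\eta\le\rho^2$ and $1/N\ge b^4\rho$. By Lemma 4.3, the $N$ events that an index is split are conditionally independent. By Lemma 4.4(i), each has conditional probability at most $3b^4\theta^5$. Therefore
$$\Pr(\text{at least }b^2\text{ indices are split})\le(3b^4\theta^5N)^{b^2}=(3b^4\theta)^{b^2}\le2^{-b^2}.\tag{4.9}$$

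*The direction $\hat d$ is detected.* Now use the scale $\rho=b^{-6}$. Divide $[N]$ into residue classes modulo $N/b^2$. Each class has $b^2$ indices, and their parameters $t_j$ are at least $b^{-2}=b^4\rho$ apart.

By Lemma 4.4(ii), the event $|\hat d^\top\hat p_j|\le b^2\theta$ has conditional probability at most $b^7\theta\,b^{6q+18}=1/b$. Lemma 4.3 gives, for each class,
$$\Pr\big(|\hat d^\top\hat p_j|\le b^2\theta\text{ for all }j\text{ in the class}\big)\le2^{-b^2}.\tag{4.10}$$

*A union bound.* The number of choices of $Y$, $\hat x$, $\hat d$, and a class is at most
$$2^b(3/h)^{2n}N=2^{O(b\log b)},$$
where the constant depends only on $q$. For large $b_0$, with probability at least $1-2^{-b}$, none of the events in (4.9) and (4.10) occurs. Assume this from now on. Every class then contains an index with $|\hat d^\top\hat p_j|>b^2\theta$, so
$$\frac1N\sum_j|\hat d^\top\hat p_j|>\theta.\tag{4.11}$$

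*Passing to all decisions and directions.* Let $Y$, $x$, $d$, and $\xi_j$ be as in Definition 4.1. Choose net points $\hat x$ and $\hat d$ within distance $h$ of $x$ and $d$. Since $2Lh\le\eta$, each $\xi_j$ is a $3\eta$-maximizer at $\hat x$.

If $j$ is not split, then $\|\xi_j-\zeta_{t_j}(\hat x)\|\le4\sqrt q\,\theta^5$. Fewer than $b^2$ indices are split. Hence
$$\frac1N\sum_j\|\nabla_xu_{t_j}(x,\xi_j)-\hat p_j\|\le M(h+4\sqrt q\,\theta^5)+2Lb^2\theta^4<\frac{\theta^3}{2}.$$
Applying this to both $\xi_j$ and $\xi_j'$ proves (4.2). Together with (4.11), it shows that the left side of (4.3) is at least $\theta-Lh-\theta^3/2>\theta/2$. ∎

### 4.2. Main results

**Theorem 4.3.** (Generic finite termination). *Assume* (A1)–(A3), *and fix $\varepsilon\in(0,1]$.*

(i) *Assume* (R). *There are a constant $c=c(q)$ and an almost surely finite random variable $b_*$, with $\Pr(b_*>b)\le2^{-b}$ for every power of two $b\ge b_1$, such that the following holds simultaneously for all $\varepsilon$-admissible $x_0$. Algorithm 1 terminates after at most $b_*^c$ evaluations. Its output $x$ satisfies $F_\Omega(x)\subseteq F_\Omega(x_0)+\varepsilon e-C$, and every point within distance $b_*^{-c}$ of $x$ is locally robust efficient for $F$ and $\Omega$.*

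*For fixed $m$, $\Omega$, and $P$, the expectation of $b_*^c$ is bounded by a polynomial in $n$, $L$, $1/\varepsilon$, and $1/\sigma$.*

(ii) *Let $\mathscr C$ be the set of maps that satisfy the conflict condition with some constant, and satisfy* (A3) *with a bound smaller than $L$. Give $\mathscr C$ the $C^2(X\times Q)$ topology. For every $F$ in an open dense subset of $\mathscr C$, Algorithm 1 terminates from every $\varepsilon$-admissible point, within a number of evaluations independent of that point.*

*In both cases, the solutions obtained are globally robust efficient if all $f_l(\cdot,\zeta)$ and all sets $F_\Omega(x)-C$ are convex.*

*Proof.* (i) Let $b_*$ be the smallest power of two $b\ge b_1$ for which $F$ is $b^{-(6q+26)}$-nondegenerate. Proposition 4.1 gives the tail bound.

By Lemma 4.1, the algorithm terminates in a round with $\theta\ge b_*^{-(6q+26)}$. Theorem 4.1 then gives the bounds on the cost and the radius. The evaluations needed to form $Y(x_0)$ are also polynomial in $b_*$.

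The tail bound implies that the expectation of $b_*^c$ is $O(b_1^c)$. Since $|\Lambda|\le(33L/\varepsilon)^m$, the number $b_1$ is polynomially bounded in the stated quantities.

(ii) For fixed $\theta$, nondegeneracy is an open condition. Indeed, suppose that $F_k\to F$ and that each $F_k$ violates (4.2) or (4.3). Pass to a subsequence on which $Y$ and the violated inequality are fixed, and on which $x$, $d$, and all the scenarios converge. The limiting scenarios are $2\eta$-maximizers for $F$, so $F$ violates the same strict inequality.

Thus the maps that are $\theta$-nondegenerate for some $\theta$ satisfying (4.4) form an open set. It is dense, because Proposition 4.1 applies to every $F^0\in\mathscr C$ with arbitrarily small $\sigma$. Lemma 4.1 and Theorem 4.1 complete the proof of (ii).

The last assertion follows from Theorem 3.1. ∎

The tolerance $\varepsilon$ affects only the comparison with $x_0$. There is no tolerance in the efficiency of the output.

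The next theorem concerns *global* robust efficiency and needs no convexity.

**Theorem 4.4.** (The robust efficient set is full-dimensional). *Assume* (A1), (A2), *and* (R). *Almost surely, the following hold for every $x_0\in X$ with $v(x_0)<\min_{\|x\|=1}v(x)$. Interiors are taken in $\mathbb R^n$.*

(i) *For every $\varepsilon>0$, there is $x^*\in\operatorname{int}E$ with $D(x^*,x_0)\le\varepsilon$.*

(ii) *If $x_0\in E$, then $x_0$ lies in the closure of $\operatorname{int}E$.*

(iii) *If $x_0$ is not weakly robust efficient, then $F_\Omega(x^*)\subseteq F_\Omega(x_0)-\operatorname{int}C$ for some $x^*\in\operatorname{int}E$.*

*Proof.* It suffices to consider $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. There are countably many triples $(\varepsilon,Y,\theta)$.

We claim that almost surely $\bar g=\frac1N\sum_jg_{t_j}$ has a unique minimizer on $X$ for every triple. The bump with $k=0$ and $a=0$ equals $1$ on $\Omega$. Fix all coefficients except its linear coefficients $\omega=(\omega^1_{0,0},\dots,\omega^n_{0,0})$. By (4.6), $\bar g$ is a fixed continuous function plus $A\,\omega^\top x$, with $A>0$. Its minimum value is concave in $\omega$, and $Ax$ is a supergradient for each minimizer $x$. A finite concave function is differentiable almost everywhere, which proves the claim.

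By Proposition 4.1, almost surely there is also, for each $\varepsilon$, a $\theta$ satisfying (4.4) for which $F$ is $\theta$-nondegenerate. Fix a realization with both properties.

(i) Decrease $\varepsilon$ until $x_0$ is $\varepsilon$-admissible. Take $Y=Y(x_0)$ and such a $\theta$, and let $x^*$ minimize $\bar g$. Lemma 3.1(iii) gives $D(x^*,x_0)\le6\beta\le\varepsilon$. By (2.1), $x^*\in\operatorname{int}X$.

Form the quantities in (3.2) at $x^*$. By Danskin's formula, for each unit vector $d$ there are exact maximizers $\xi_j$ such that
$$0\le\bar g'(x^*;d)=\frac1N\sum_jd^\top\nabla_xu_{t_j}(x^*,\xi_j)\le d^\top\bar p+\theta^3.$$
The last inequality uses (4.2). Thus $\|\bar p\|\le\theta^3$, and Lemma 4.1 gives $\Gamma(x^*)>0$.

Suppose that $x^*\notin\operatorname{int}E$. Then there are $x_k\to x^*$ and $y_k\ne x_k$ with $D(y_k,x_k)\le0$. Lemma 3.1(ii) gives $\bar g(y_k)\le\bar g(x_k)$. Since $X$ is compact and the minimizer is unique, $y_k\to x^*$. For large $k$, this contradicts (3.3).

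(ii) Apply (i) with $\varepsilon\to0$. Every accumulation point $y$ of the resulting points satisfies $D(y,x_0)\le0$. Since $x_0\in E$, we have $y=x_0$.

(iii) Choose $x_1$ with $D(x_1,x_0)<0$. Then $v(x_1)<v(x_0)$. Apply (i) to $x_1$ with $\varepsilon<-D(x_1,x_0)$, and use (2.1). ∎

**Remark 4.1.** Suppose that all $f_l(\cdot,\zeta)$ are strongly convex with a common modulus. Every efficient point of the objective-wise counterpart minimizes $\sum_lw_l\max_\zeta f_l(\cdot,\zeta)$ for some $w\in\Delta$, and this minimizer is Lipschitz in $w$. These points therefore form a null set when $n\ge m$. Under Theorem 4.4, $E$ has positive measure. This makes precise the observation in [8] that the objective-wise approach finds only a very small part of the robust solutions.

Similarly, with $p$ scenarios, every locally robust efficient point minimizes a convex combination of the $mp$ functions $f_l(\cdot,\zeta)$. These points form a null set when $n\ge mp$. So no fixed finite uncertainty set can give the conclusion of Theorem 4.4 in all dimensions.

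## 5. ILLUSTRATION

Both examples are verified analytically. In each, $m=2$, $\Omega$ is the unit circle, and $P=I-\zeta\zeta^\top$.

**Example 5.1.** (Finite termination without perturbation). Let $n$ be arbitrary. Put $z=\zeta_1-\zeta_2$ and
$$F(x,\zeta)=\zeta+\big(\|x\|^2+\pi_x(z)\big)e,\qquad \pi_x(z)=\frac1{20}\sum_{k=1}^n\frac{x_kz^k}{k!}.$$
For $x\in X$ and $|z|\le\sqrt2$, both $|\pi_x|$ and $|\pi_x''|$ are less than $1/4$. Hence $v(0)=1$ and $v>7/4$ on the unit sphere, so admissible starting points exist.

Where the tangential derivative of $f_1-f_2=z$ vanishes, that of $F$ equals $\pm e/\sqrt2$. Thus the conflict condition holds. In particular, a scenario can maximize $u_t(x,\cdot)$ for at most one $t$, since otherwise all three terms of (2.2) would vanish.

The function $t\mapsto g_t(x)$ is convex. Wherever it is differentiable, all maximizers have the same $z$. Distinct scenarios with the same $z$ have outcomes that differ by a nonzero multiple of $e$, so they cannot both be maximizers. This verifies Theorem 4.2(i).

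For $d\ne0$, the function $d^\top\nabla_xu_t=2d^\top x+\pi_d(z)$ is a nonconstant polynomial in $z$. It vanishes at finitely many scenarios, and hence at the maximizers for only finitely many $t$. This verifies Theorem 4.2(ii).

Finally, the upper branch of $F_\Omega(x)$ is
$$\tfrac z2(1,-1)^\top+\Big(\tfrac12\sqrt{2-z^2}+\pi_x(z)+\|x\|^2\Big)e.$$
The expression in parentheses is concave, because its second derivative is at most $-2^{-3/2}+1/4<0$. So $F_\Omega(x)-C$ is convex. In every dimension and from every admissible start, Algorithm 1 therefore returns an interior point of $E$ after finitely many evaluations.

**Example 5.2.** (Grid refinement alone fails). Let $n=1$, let $R_x$ be the rotation through the angle $x$, and put
$$F(x,\zeta)=\tfrac12x^2e+\tfrac12R_x\zeta.$$
Both objectives are strongly convex in $x$, and the conflict condition holds. The set $F_\Omega(x)$ is a fixed circle translated by $\frac12x^2e$. Thus $0$ is the only locally robust efficient point.

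Let $\Omega'\subset\Omega$ be any finite set meeting every open arc of length $\pi/6$. Fix $|x|<1/4$, and choose $\zeta\in\Omega'$ so that $R_x\zeta$ has angle $\vartheta\in(\pi/6,\pi/3)$. Then
$$\partial_xf_1=x-\tfrac12\sin\vartheta<0<x+\tfrac12\cos\vartheta=\partial_xf_2.$$
No other outcome at $x$ is componentwise at least $F(x,\zeta)$. So, for $y$ near $x$, the inclusion $F_{\Omega'}(y)\subseteq F_{\Omega'}(x)-C$ would force $F(y,\zeta)\le F(x,\zeta)$. The opposite signs exclude this for $y\ne x$.

Hence every $x\in(-\frac14,\frac14)$ is locally robust efficient for every such grid, and the Newton direction of [8] vanishes there. Local efficiency for a fine grid is therefore no substitute for the test (3.2).

The example also shows that Theorems 4.3 and 4.4 cannot hold for every problem satisfying the conflict condition. Here there is no ball of solutions, so Algorithm 1 does not terminate.

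## 6. CONCLUSION

For generic smooth UMOPs that satisfy the conflict condition, a Newton method started at an admissible point finds and certifies an exact local robust efficient solution using finitely many scenarios. The solution is global in the convex–concave case. Under the perturbation (4.5), the expected cost is polynomial for fixed $m$ and $\Omega$, and the robust efficient set is almost surely full-dimensional near its admissible points. The following questions remain open.

- Can the conflict condition be weakened to allow boxes whose vertices lie on the worst-case front?
- What are the best exponents in Theorem 4.3, and can adaptive scenario selection make the method practical?
- Do the same conclusions hold for general ordering cones and for other set order relations?
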